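# An Elementary Analysis of Leverage Score Coresets for Probit Regression

Claude

*Autonomous unpublished manuscript*

**Contents:** 1 Introduction · 2 The Probit Model · 3 Coresets and Leverage Score Sampling · 4 Concluding Remarks

## 1 Introduction

The main theorem of [Peters, 2021] (Theorem 6 there) states that sampling
$$k\in O\left(\frac{\mu d}{\epsilon^2}\log(\omega n)\right)$$
observations from a $\mu$-complex dataset yields a coreset for probit regression with probability $1-\log^{-c}(n)$. Here, $\omega$ is the ratio of the largest to the smallest sample weight. We give a self-contained and elementary proof. It also removes $\omega$ and lowers the failure probability to $n^{-c}$.

In [Peters, 2021], the proof is left unwritten. The lemmas prepared for it bound the total sensitivity by $O(\mu d)$ and the VC-dimension by $O(d\log(\omega n))$. Inserted into the sensitivity framework of [Feldman and Langberg, 2011], they give a size that exceeds the stated one by a factor of $d\log(\mu d)$. The closest published result for the probit model, due to [Munteanu et al., 2022], takes the same route and obtains $O(\mu d^2\epsilon^{-2}\log(\mu/\epsilon)\log(\mu d))$.

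For the related loss $\max\{t,0\}^2$, [Munteanu and Omlor, 2024] reach $\mu d/\epsilon^2$ times three logarithmic factors, which do not depend on $n$. Their proof combines symmetrization, a subspace embedding, the dual Sudakov inequality and a moment version of Dudley's bound. We are not aware of an earlier proof of the bound as stated.

Our proof needs neither the sensitivity framework nor any of these tools. It rests on one observation: when the tangents of a convex, increasing loss approach a point *from the left*, their slopes only go up. The loss is therefore a telescoping sum of affine functions whose squared slopes add up to at most twice the loss. We choose the tangents with the perceptron algorithm, and we bound the sampling error of each affine function with the inequalities of Markov and Jensen.

## 2 The Probit Model

Consider a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$, $y_i\in\{0,1\}$ and weights $w\in\mathbb R^n_{>0}$. Its scaled model matrix $Z$ has the rows $z_i=-(2y_i-1)x_i$. The proof only refers to $Z$, so it covers the opposite sign convention as well. As in the original theorem, $Z$ has rank $d$. The objective function is
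$$f_Z^w(\beta)=\sum_{i=1}^n w_i\,g(z_i^T\beta),\qquad g(t)=-\ln(1-\Phi(t)),$$
where $\Phi$ is the standard normal distribution function. We write $t_+=\max\{t,0\}$, and $\|\cdot\|$ denotes the Euclidean norm.

Most of the proof uses only the following properties of the loss.

**Definition 1** (Admissible function)**.** *A differentiable function $\psi:\mathbb R\to\mathbb R_{\ge0}$ is admissible if $\psi(0)\le1$ and $\psi'$ is nonnegative, nondecreasing and $1$-Lipschitz.*

One example is $t_+^2/2$. If $\psi$ is admissible and $0<r\le1$, then so is $t\mapsto r^2\psi(t/r)$. Every admissible function satisfies $0\le\psi(t+s)\le\psi(t)+s\psi'(t)+s^2/2$. Choosing first $s=-\psi'(t)$ and then $(t,s)=(0,1)$ gives
$$\psi'(t)^2\le2\psi(t)\qquad\text{and}\qquad\psi(1)\le3.\tag{1}$$

**Lemma 1.** *The probit loss $g$ is admissible, and for all $t\in\mathbb R$,*
$$0\le g(t)-\tfrac12t_+^2\le\sqrt{3g(t)}.$$

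*Proof.* Let $Y$ be standard normal. Then $g'(t)=\Phi'(t)/(1-\Phi(t))=E[Y\mid Y>t]\ge t_+$. Integration by parts gives $E[Y^2\mid Y>t]=1+tg'(t)$, so
$$0\le g'(t)\,(g'(t)-t)=g''(t)=1-\operatorname{Var}(Y\mid Y>t)\le1.$$
Since $g>0$ and $g(0)=\ln2$, the function $g$ is admissible and $g(t)\ge t_+^2/2$.

By (1), the derivative of $\sqrt{2g}$ lies in $[0,1]$. Hence $\sqrt{2g(t)}\le t_++\sqrt{2\ln2}$, and
$$g(t)-\tfrac12t_+^2=\tfrac12\left(\sqrt{2g(t)}-t_+\right)\left(\sqrt{2g(t)}+t_+\right)\le\sqrt{2\ln2}\,\sqrt{2g(t)}\le\sqrt{3g(t)}.\qquad\square$$

## 3 Coresets and Leverage Score Sampling

We take the next two notions from [Peters, 2021]. The second one adapts a measure that [Munteanu et al., 2018] introduced for logistic regression.

**Definition 2** (Coreset)**.** *A sample from $\mathcal D$ with scaled model matrix $C$ and positive weights $u$ is a $(1\pm\epsilon)$-coreset if $|f_C^u(\beta)-f_Z^w(\beta)|\le\epsilon f_Z^w(\beta)$ for all $\beta\in\mathbb R^d$.*

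**Definition 3** ($\mu$-complexity)**.** *The dataset $\mathcal D$ with weights $w$ is $\mu$-complex if*
$$\sum_{i=1}^n w_i(z_i^T\beta)_+^2\le\mu\sum_{i=1}^n w_i(-z_i^T\beta)_+^2\qquad\forall\beta\in\mathbb R^d.$$

This condition applies to both $\beta$ and $-\beta$, so it forces $\mu\ge1$ and $n\ge2$.

### 3.1 The Sampling Distribution

Let $\mathcal W=\sum_iw_i$ and $D_w=\operatorname{diag}(w)$. Let $U\in\mathbb R^{n\times d}$, with rows $U_i$, be an orthonormal basis of the column space of $\sqrt{D_w}Z$. The algorithm of [Peters, 2021] proceeds as follows:

1. Round $\|U_i\|^2+w_i/\mathcal W$ up to an integer power of two, call the result $q_i$, and set $p_i=q_i/\sum_jq_j$.
2. Draw $k$ observations independently according to $p$.
3. Give each drawn copy of observation $i$ the weight $w_i/(kp_i)$.

Rescaling $w$ changes neither $p$ nor the relative error, so we assume that $\mathcal W=1$. From $\sum_i\|U_i\|^2=d$ we get $\sum_iq_i\le2(d+1)\le4d$, and therefore
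$$4d\,p_i\ge\|U_i\|^2+w_i.\tag{2}$$

We set $a_i=U_i/\sqrt{4dp_i}$ and $r_i=\sqrt{w_i/(4dp_i)}$. By (2) and $U^TU=I$,
$$\|a_i\|\le1,\qquad0<r_i\le1,\qquad\sum_{i=1}^np_i\,a_ia_i^T=\frac1{4d}I.\tag{3}$$

Let $\hat p_i$ be the fraction of the draws that are equal to $i$. For a family of numbers $h=(h_i)_{i\in[n]}$, we write
$$Ph=\sum_ip_ih_i,\qquad\hat Ph=\sum_i\hat p_ih_i,\qquad Qh=Ph+\hat Ph.$$
Operations on families, such as squaring, are meant index by index.

The following lemma expresses both objective functions as such averages. It is the only place where $\mu$-complexity enters the estimates.

**Lemma 2.** *For $\beta\in\mathbb R^d$, let $\gamma=U^T\sqrt{D_w}Z\beta$ and $F_i=r_i^2\,g(a_i^T\gamma/r_i)$. Then*
$$f_Z^w(\beta)=4d\,PF,\qquad f_C^u(\beta)=4d\,\hat PF,\qquad\max\{1,\|\gamma\|^2\}\le24\mu d\,PF.$$

*Proof.* We have $U\gamma=\sqrt{D_w}Z\beta$, so $a_i^T\gamma=r_iz_i^T\beta$ and $4dF_i=w_ig(z_i^T\beta)/p_i$. This proves the two identities. Next, Definition 3 for $-\beta$ and Lemma 1 give
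$$\|\gamma\|^2=\sum_iw_i(z_i^T\beta)^2\le(1+\mu)\sum_iw_i(z_i^T\beta)_+^2\le4\mu f_Z^w(\beta).$$
If $\|\gamma\|\le1$, then $\sum_iw_iz_i^T\beta\ge-1$ by the Cauchy-Schwarz inequality, and Jensen's inequality yields $f_Z^w(\beta)\ge g(-1)>1/6$. In either case, $\max\{1,\|\gamma\|^2\}\le6\mu f_Z^w(\beta)$. $\square$

### 3.2 Bounding the Error for Affine Functions

For affine functions, a single Gaussian average controls the sampling error at all parameter vectors at once.

**Lemma 3.** *Fix affine functions $h_1,\dots,h_n$ on $\mathbb R^d$ with gradients $v_1,\dots,v_n$, a point $\bar\gamma\in\mathbb R^d$ and numbers $\theta,\eta,\tau>0$. With probability at least $1-2e^{-\tau}$, all $\gamma\in\mathbb R^d$ satisfy*
$$|(\hat P-P)h(\gamma)|\le\frac\eta2\,Q\left[\frac{h(\gamma)^2}{\theta^2}+\|v\|^2\right]+\frac{\frac12\|\gamma-\bar\gamma\|^2+\theta^2\tau}{\eta k}.$$

*Proof.* We use the PAC-Bayesian argument with Gaussian measures, as in [Oliveira, 2013] and [Catoni and Giulini, 2017], and an exponential moment bound of the kind used by [Bercu and Touati, 2008].

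Fix $\lambda=\pm\eta/\theta^2$ and let
$$M(\gamma)=k\lambda(\hat P-P)h(\gamma)-\tfrac12k\lambda^2\,Q[h(\gamma)^2].$$
For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. For $x\ge0$ this follows from $x-x^2/2\le\ln(1+x)$, and for $x\le0$ from $e^x\le1+x+x^2/2$. For fixed $\gamma$ and $h=h(\gamma)$, it implies
$$Pe^{\lambda h-\lambda^2h^2/2}\le1+\lambda Ph+\tfrac12\lambda^2P[h^2]\le e^{\lambda Ph+\lambda^2P[h^2]/2}.$$
Multiplying over the $k$ independent draws gives $Ee^{M(\gamma)}\le1$.

Let $G\sim\mathcal N(0,\theta^2I)$ be independent of the sample. By Fubini's theorem and Markov's inequality, the sample satisfies $E_Ge^{M(\bar\gamma+G)}\le e^\tau$ with probability at least $1-e^{-\tau}$. Take such a sample and any $\gamma$. We shift the Gaussian density by $\gamma-\bar\gamma$ and apply Jensen's inequality:
$$\begin{aligned}
\tau&\ge\ln E_G\exp\left(M(\gamma+G)-\frac{(\gamma-\bar\gamma)^TG}{\theta^2}-\frac{\|\gamma-\bar\gamma\|^2}{2\theta^2}\right)\\
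&\ge E_GM(\gamma+G)-\frac{\|\gamma-\bar\gamma\|^2}{2\theta^2}\\
&=M(\gamma)-\tfrac12k\lambda^2\theta^2\,Q\|v\|^2-\frac{\|\gamma-\bar\gamma\|^2}{2\theta^2}.
\end{aligned}$$
The last step uses $h_i(\gamma+G)=h_i(\gamma)+v_i^TG$. Dividing by $k|\lambda|$ and taking both signs of $\lambda$ proves the claim. $\square$

### 3.3 Constructing the Coreset

We now reduce the loss to affine functions. Throughout, let $\theta_\ell=2^{-\ell}$ for $\ell=0,1,2,\dots$

#### 3.3.1 Decomposing the Loss

The next lemma is the observation from the introduction.

**Lemma 4.** *Let $\psi$ be admissible, let $s\le1$, and let $t_0,t_1,\dots$ satisfy $2\theta_\ell\le s-t_\ell\le4\theta_\ell$. Let $L_\ell$ be the tangent of $\psi$ at $t_\ell$, and let $L_{-1}=0$. Then the affine functions $A_\ell=L_\ell-L_{\ell-1}$ and their slopes $b_\ell$ satisfy*
$$\sum_{\ell\ge0}A_\ell(s)=\psi(s)\qquad\text{and}\qquad\sum_{\ell\ge0}\left(\frac{A_\ell(s)^2}{\theta_\ell^2}+b_\ell^2\right)\le133\,\psi(s).$$

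*Proof.* Since $t_{\ell-1}\le s-4\theta_\ell\le t_\ell$, the points $t_\ell$ increase to $s$. The first sum thus telescopes to $\psi(s)$. The slopes $b_\ell$ are nonnegative and add up to $\psi'(s)$, so (1) gives
$$\sum_\ell b_\ell^2\le\psi'(s)^2\le2\psi(s).$$
Tangents lie below $\psi$, so $A_\ell(t_{\ell-1})\le0\le A_\ell(t_\ell)$ for $\ell\ge1$. It follows that
$$0\le A_\ell(s)\le b_\ell\,(s-t_{\ell-1})\le8\theta_\ell b_\ell.$$
For $\ell=0$, we have $0\le A_0(s)\le\psi(s)\le3$. The second sum is therefore at most $3\psi(s)+65\sum_\ell b_\ell^2\le133\,\psi(s)$. $\square$

#### 3.3.2 Choosing the Tangents

We will apply Lemma 4 at $s=a_i^T\gamma$ for all $i$. To allow a union bound over the resulting tangents, we need approximations of $\gamma$ that have short descriptions.

**Lemma 5.** *For every $\gamma$ with $\|\gamma\|\le1$, there are points $\gamma_0,\gamma_1,\dots$ and words $\sigma_0,\sigma_1,\dots$ over a fixed alphabet of $2n+1$ letters with the following properties:*

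1. *The word $\sigma_\ell$ alone determines $\ell$ and $\gamma_0,\dots,\gamma_\ell$.*
2. *$|a_i^T(\gamma-\gamma_\ell)|\le\theta_\ell$ for all $i$ and $\ell$.*
3. *The lengths of the words satisfy $\sum_\ell|\sigma_\ell|\,\theta_\ell^2\le2$.*
4. *$\sum_\ell\|\gamma-\gamma_\ell\|^2\le4+\ln d$.*

*Proof.* We use the perceptron argument of [Novikoff, 1962]; mistake bounds of this kind were used to cover linear classes in [Zhang, 2002]. One run serves all scales, so that they share a single budget, much as in the treatment of ellipsoids in [Talagrand, 2014].

Start with $\xi=\gamma_0=0$ and the empty word $\sigma_0$. In stage $\ell=1,2,\dots$, as long as $\pm a_i^T(\gamma-\xi)>\theta_\ell$ for some index $i$ and some sign, replace $\xi$ by $\xi\pm\theta_\ell a_i$ and append the letter $(i,\pm)$. When no such index is left, append an end-of-stage letter, and call the current point $\gamma_\ell$ and the current word $\sigma_\ell$.

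Each update in stage $\ell$ lowers $\|\gamma-\xi\|^2$ by at least $2\theta_\ell^2-\theta_\ell^2\|a_i\|^2\ge\theta_\ell^2$. Hence every stage ends, and the first two properties hold. Moreover, the numbers $N_j$ of updates in the stages $j\ge1$ satisfy $\sum_jN_j\theta_j^2\le1$. This gives
$$\sum_\ell|\sigma_\ell|\,\theta_\ell^2=\sum_{j\ge1}(N_j+1)\sum_{\ell\ge j}\theta_\ell^2=\frac43\sum_{j\ge1}(N_j+1)\theta_j^2\le\frac43\left(1+\frac13\right)\le2.$$
Finally, $\|\gamma-\gamma_\ell\|^2\le1$, and (3) gives $\|\gamma-\gamma_\ell\|^2=4d\sum_ip_i(a_i^T(\gamma-\gamma_\ell))^2\le4d\,\theta_\ell^2$. The sum in the last property is thus at most $\lceil\log_4(4d)\rceil+4/3\le4+\ln d$. $\square$

#### 3.3.3 Bounding the Error on the Unit Ball

It remains to add up the errors of the affine pieces. The result has the form of the optimistic rates for smooth losses of [Srebro et al., 2010], whose more general bounds carry a cubed logarithm of the sample size.

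**Lemma 6.** *Let $\psi_1,\dots,\psi_n$ be admissible, and write $\Psi_i(\gamma)=\psi_i(a_i^T\gamma)$. Let $\eta>0$, $\delta_0\in(0,1)$ and $\Lambda=\ln(6n/\delta_0)$. With probability at least $1-\delta_0$, all $\gamma$ with $\|\gamma\|\le1$ satisfy*
$$|(\hat P-P)\Psi(\gamma)|\le67\eta\,Q\Psi(\gamma)+\frac{5\Lambda}{\eta k}.$$

*Proof.* Given $\gamma$, take the points from Lemma 5. For each $i$, the numbers $s=a_i^T\gamma$ and $t_\ell=a_i^T\gamma_\ell-3\theta_\ell$ satisfy the assumptions of Lemma 4. Let $A_{i,\ell}$ be the resulting pieces of $\psi_i$.

The affine functions $\xi\mapsto A_{i,\ell}(a_i^T\xi)$, $i\in[n]$, depend on $\gamma$ only through the word $\sigma_\ell$, and they do not depend on the sample. Since $\|a_i\|\le1$, the norm of each gradient is at most the slope of $A_{i,\ell}$.

For every word $\sigma_\ell$ that can occur, we apply Lemma 3 to these functions with $\bar\gamma=\gamma_\ell$, $\theta=\theta_\ell$ and $\tau=(|\sigma_\ell|+1)\Lambda$. There are at most $(3n)^m$ words of length $m$, so the total failure probability is at most
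$$\sum_{m\ge0}(3n)^m\cdot2\left(\frac{\delta_0}{6n}\right)^{m+1}\le\delta_0.$$

If no application fails, we can sum the bounds over $\ell$ for any $\gamma$ in the unit ball. By Lemmas 4 and 5,
$$\begin{aligned}
|(\hat P-P)\Psi(\gamma)|&\le\frac{133\eta}2\,Q\Psi(\gamma)+\frac1{\eta k}\sum_{\ell\ge0}\left(\tfrac12\|\gamma-\gamma_\ell\|^2+(|\sigma_\ell|+1)\,\theta_\ell^2\Lambda\right)\\
&\le67\eta\,Q\Psi(\gamma)+\frac{2+\frac12\ln d+\frac{10}3\Lambda}{\eta k}.
\end{aligned}$$
From $n\ge\max\{2,d\}$ we get $\Lambda\ge\max\{2,\ln d\}$, so the numerator is at most $5\Lambda$. $\square$

#### 3.3.4 The Sampling Theorem

To pass from the unit ball to all of $\mathbb R^d$, we use finitely many radii and compare $g$ with the homogeneous function $t_+^2/2$ beyond the last one. This comparison also appears in [Munteanu et al., 2022], and [Jambulapati et al., 2023] restrict the range of scales for the Huber loss in a similar way.

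**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\mathcal D$ be a $d$-dimensional, $\mu$-complex dataset of size $n$ with weights $w\in\mathbb R^n_{>0}$, and let $\epsilon\in(0,\frac12)$ and $\delta\in(0,1)$. If*
$$k\ge K\,\frac{\mu d}{\epsilon^2}\ln\frac n\delta,$$
*then the weighted sample of Section 3.1 is a $(1\pm\epsilon)$-coreset of $\mathcal D$ with probability at least $1-\delta$.*

*In particular, for every constant $c>1$, a sample of size $O(\mu d\,\epsilon^{-2}\log(\omega n))$ is a $(1\pm\epsilon)$-coreset with probability at least $1-\log^{-c}(n)$.*

*Proof.* Let $\eta=\epsilon/544$, $N=\lceil2n/\delta\rceil$ and $\delta_0=\delta/(2N+2)$, so that $\Lambda=\ln(6n/\delta_0)\in O(\ln(n/\delta))$. We apply Lemma 6 to the $N+1$ admissible families
$$\psi_i(t)=\frac{r_i^2}{R^2}\,g\left(\frac{Rt}{r_i}\right)\quad\text{for }R=1,\dots,N,\qquad\text{and}\qquad\psi_i(t)=\tfrac12t_+^2.$$
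The quantity $\chi^2=\sum_i(\hat p_i-p_i)^2/p_i$ has expectation $(n-1)/k$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all $N+1$ applications succeed and $\chi^2\le N/k$. We fix such a sample.

Take any $\beta$, let $\gamma$ and $F$ be as in Lemma 2, and set $\rho=\max\{1,\|\gamma\|\}$. We claim that
$$D:=|(\hat P-P)F|\le68\eta\,QF+\frac{20\Lambda\rho^2}{\eta k}.\tag{4}$$

If $\rho\le N$, we evaluate the family with $R=\lceil\rho\rceil\le2\rho$ at $\gamma/R$. Its values there are $F_i/R^2$, so (4) follows.

If $\rho>N$, let $H_i=\frac12(a_i^T\gamma)_+^2$. Lemma 1 and $r_i\le1$ give $0\le F_i-H_i\le\sqrt{3F_i}$. Evaluating the last family at $\gamma/\rho$ shows that
$$|(\hat P-P)H|\le67\eta\,QF+\frac{5\Lambda\rho^2}{\eta k},$$
and the Cauchy-Schwarz inequality shows that
$$|(\hat P-P)(F-H)|\le\sqrt{\chi^2\cdot3PF}\le\eta\,PF+\frac{3N}{4\eta k}.$$
Since $N\le\Lambda\rho^2$, adding these two bounds gives (4).

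Now $QF\le2PF+D$, and $\rho^2\le24\mu d\,PF$ by Lemma 2. For a sufficiently large absolute constant $K$, inequality (4) therefore implies
$$D\le\frac\epsilon8\,(2PF+D)+\frac\epsilon2\,PF,$$
and hence $D\le\epsilon\,PF$. By Lemma 2, this is the coreset property.

For the last statement, take $\delta=n^{-c}\le\log^{-c}(n)$ and note that $\omega\ge1$. $\square$

## 4 Concluding Remarks

The factors of the sample size can be read off the proof. The factor $d$ comes from the normalization (2), and $\mu$ comes from the lower bound in Lemma 2. The logarithm is the cost of naming an observation in a perceptron update.

The sum over scales is a chaining argument, but it is carried out explicitly and loses no further factor. The second moment terms of all scales are paid for by the one slope $\psi'(s)$, and the updates of all scales by the one squared norm $\|\gamma\|^2$.

The sampling distribution enters only through (2). Rounding to powers of two, which serves to bound the VC-dimension in the earlier approach, is therefore unnecessary.
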